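# POSTING THE SURROGATE AS A PRICE LIST: A SHORT PROOF OF THE MINIMAX–RADIUS–CYCLE EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder that knows only a set containing an agent's valuation may have to incur regret when it chooses from a priced menu. The main theorem of *The Price of Compressing Preferences* identifies the best deterministic guarantee with the Chebyshev radius of the set and with a maximum cycle mean. It also supplies an optimal decoder and a hardest menu. This note proves the whole theorem by reading a surrogate valuation as a list of prices. The surrogate's distortion is then the largest regret available at those prices. A single small price increase shows that, at an optimum, the worst comparisons contain a cycle, and offering that cycle at the same prices defeats every decoder. The proof uses no path potentials, walk decomposition, duality theorem, or fixed-point theorem. Its only outside ingredient is that a continuous function attains its minimum on a compact set.

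## 1 INTRODUCTION

When several valuations share one label, a later decision based on that label has to serve all of them. The cost of sharing depends on the prices at which the decision is made, and these may be unknown when the label is assigned. One therefore wants the smallest regret that can be guaranteed at all prices.

Anonymous (2027, Theorem 3.1), called PCP below, determine this quantity for quasilinear utilities on finitely many outcomes. Their proof establishes a feasibility criterion for difference constraints by decomposing closed walks and building potentials from heaviest paths. It then locates the feasibility threshold and invokes a regret-transfer theorem. Finally, it constructs adversarial prices recursively and checks their consistency around a cycle. I know of no other proof of the full statement.

Parts of the theorem have a long history. Barnhill et al. (2023) compute the radius of a finite set in this metric by a linear program. The relation between potentials and cycle means is classical (see Karp, 1978; Rochet, 1987; Schneider & Schneider, 1991). It is usually obtained from path potentials, as in PCP, or from linear programming duality and the decomposition of circulations. It also follows from a max-plus eigenvector, which Brouwer's theorem provides (Baraviera et al., 2013, Theorem 6.4). The equality of regret and radius can be read as a Collatz–Wielandt identity (see Akian et al., 2021, Theorem 1).

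The argument here invokes none of these results. It examines the comparisons on which a best surrogate is worst. That method is old: it appears in Wielandt's (1950) treatment of Perron–Frobenius theory and throughout Chebyshev approximation. The closest precedents for the cycle step are the extremal paths of Havinson (1969) and the max-balanced graphs of Schneider & Schneider (1991), whose heaviest arcs lie on cycles. In the present problem, surrogates and prices enter through the same expression, so this one step yields the adversary as well as the cycle formula.

**Contributions.** First, this note gives a short, self-contained proof of every assertion of the PCP theorem. One price increase replaces the feasibility theory, and the optimal surrogate itself replaces the recursively constructed prices. The complete proof is Appendices A.1 and A.2. Second, as a supplement that the proof does not need, repeated price increases show that every deterministic decoder is matched by one surrogate for all valuations simultaneously.

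## 2 PRICED MENUS AND THE DISTORTION THEY MEASURE

This section recalls the PCP model and expresses regret, radius, and cycle mean through one function.

Let $\mathcal X=\{0,\dots,m-1\}$ with $m\ge2$. A *menu* $M=(S,p)$ consists of a nonempty set $S\subseteq\mathcal X$ and prices $p\in\mathbb R^S$. For a valuation $v\in\mathbb R^m$ and $x\in S$, put
$$\mathrm{Reg}_v(x;M)=\max_{y\in S}\,[(v_y-p_y)-(v_x-p_x)].$$
The best responses $\mathrm{BR}_v(M)$ are the outcomes of regret zero. A *deterministic rule* $a$ selects an outcome $a(M)\in S$ from each menu. The *strategic distortion* is
$$d_{\rm str}(v,w)=\max_y(v_y-w_y)-\min_x(v_x-w_x).$$

A *cell* is a nonempty bounded set $C$ of valuations that are anchored, meaning $v_0=0$. It need not be finite, closed, or convex. Define
$$\mathfrak R(C)=\inf_a\sup_{v\in C}\sup_M\mathrm{Reg}_v(a(M);M),$$
$$F(w)=\sup_{v\in C}d_{\rm str}(v,w),\qquad \rho(C)=\inf_{w\in\mathbb R^m}F(w).$$
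A minimizer of $F$ is an *optimal surrogate*.

Let $A_{xy}=\sup_{v\in C}(v_y-v_x)$, which is finite. Let $\Gamma$ be the set of simple directed cycles on $\mathcal X$, loops included, and let $\mu(\gamma)$ be the average of $A_{xy}$ over the edges of $\gamma$. At prices $p$, the worst-case loss from taking $x$ instead of $y$ is
$$g_p(x,y)=A_{xy}+p_x-p_y .$$

**Proposition 2.1 (Surrogates as prices).** *For all $v,w\in\mathbb R^m$,*
$$d_{\rm str}(v,w)=\max_{x\in\mathcal X}\mathrm{Reg}_v\big(x;(\mathcal X,w)\big).\tag{1}$$
*For every menu $(S,p)$, every $x\in S$, every $w\in\mathbb R^m$, and every $\gamma\in\Gamma$,*
$$\sup_{v\in C}\mathrm{Reg}_v\big(x;(S,p)\big)=\max_{y\in S}g_p(x,y),\tag{2}$$
$$F(w)=\max_{x,y\in\mathcal X}g_w(x,y),\tag{3}$$
$$\mu(\gamma)=\frac1{|\gamma|}\sum_{(x,y)\in\gamma}g_w(x,y).\tag{4}$$

The three quantities of interest are thus a row maximum, the overall maximum, and a cycle average of the same table. The verification is in Appendix A.1.

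## 3 AN OPTIMAL SURROGATE PRICES THE HARDEST MENU

The following is Theorem 3.1 of PCP, with the prices of the adversarial menu identified.

**Theorem 3.1 (Minimax regret, radius, and cycle mean).** *Every cell $C$ satisfies*
$$\mathfrak R(C)=\rho(C)=\max_{\gamma\in\Gamma}\mu(\gamma).$$
*In addition:*

**(a)** *An optimal surrogate exists. The linear program*
$$\min_{r,w}\ r\quad\text{subject to}\quad w_y-w_x\ge A_{xy}-r\ \ (x,y\in\mathcal X),\qquad w_0=0\tag{5}$$
*has value $\rho(C)$, and its optimal vectors $w$ are exactly the anchored optimal surrogates.*

**(b)** *Let $w$ be any optimal surrogate and $\gamma$ any cycle of maximum mean. Let $M_\gamma$ offer each outcome $x$ of $\gamma$ at price $w_x$. Then every deterministic rule $a$ satisfies*
$$\sup_{v\in C}\mathrm{Reg}_v(a(M_\gamma);M_\gamma)=\rho(C).$$

**(c)** *For any optimal surrogate $w$, every deterministic rule with $a(M)\in\mathrm{BR}_w(M)$ for all $M$ attains $\mathfrak R(C)$.*

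To see why, post an optimal surrogate as the price list. Draw an arrow $x\to y$ when the worst-case loss from taking $x$ instead of $y$ is the full amount $\rho(C)$. If an arrow enters $y$ and none leaves it, a slightly higher price for $y$ erases that arrow and creates no other. An optimum with the fewest arrows therefore has no dead end, so its arrows contain a cycle. When this cycle is offered as a menu, every choice has an arrow to another available choice.

For example, PCP considers the cell $\{(0,2,1),(0,-1,1),(0,-1,-2)\}$. Here $A_{01}=A_{12}=A_{20}=2$, and the three reverse entries equal $1$. The surrogate $w=0$ is optimal, with arrows $0\to1\to2\to0$. This explains why the hardest menu in that example has zero prices.

The proof of Theorem 3.1 is in Appendix A.2.

## 4 WHAT PRICE INCREASES REVEAL ABOUT A DECODER

Theorem 3.1 compares decoders at the worst valuation in a cell. Identity (1) also allows a comparison at each valuation separately.

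**Proposition 4.1 (One surrogate for all valuations).** *Let $a$ be a deterministic rule, and let*
$$r_a(v)=\sup_{p\in\mathbb R^m}\mathrm{Reg}_v\big(a(\mathcal X,p);(\mathcal X,p)\big)\in[0,\infty].$$
*There is a single $w\in\mathbb R^m$ such that $d_{\rm str}(v,w)\le r_a(v)$ for every $v\in\mathbb R^m$.*

The surrogate is found by repeatedly raising the price of whatever the rule chooses, until it has chosen everything. The procedure and its invariant are borrowed from ascending auctions (Demange et al., 1986; Bertsekas, 1988), with the decoder as the only bidder.

Taking the supremum over $v\in C$ gives a second proof that $\mathfrak R(C)\ge\rho(C)$. This proof involves no cycles and needs only menus on which all outcomes are available. It appears in Appendix A.3.

## 5 LIMITATIONS AND CONCLUSION

The assumptions are those of PCP: finitely many outcomes, quasilinear utility, unrestricted prices, and deterministic rules. The optimal surrogate is obtained by compactness. To compute it, one still solves (5) or uses the cycle-mean and path algorithms described in PCP.

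Proving the theorem requires neither computation. An optimal surrogate serves both sides of the problem: used as a valuation, it guarantees regret at most $\rho(C)$, and used as prices on a maximizing cycle, it forces that regret.

## 6 STATEMENTS

**AI use statement.** This note was written by an AI system. Its proofs have not been machine-checked.

## A PROOFS

### A.1 Proof of Proposition 2.1

*Proof.* Both sides of (1) equal $\max_{x,y}[(v_y-w_y)-(v_x-w_x)]$. Interchanging the supremum over $C$ with a finite maximum gives (2) and (3). In (4), the terms $w_x-w_y$ cancel around the cycle. $\square$

### A.2 Proof of Theorem 3.1

*Proof.* Write $\rho=\rho(C)$.

**The surrogate.** By (3), $F$ is continuous and is unchanged when a constant is added to all coordinates. On the subspace $w_0=0$ its sublevel sets are compact, because $F(w)\le r$ implies $A_{0x}-r\le w_x\le r-A_{x0}$. Hence $F$ attains its minimum. The constraints of (5) say exactly that $F(w)\le r$ and $w_0=0$. This proves (a).

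**The cycle.** For an optimal $w$, we have $g_w\le\rho$ by (3), so (4) gives $\mu(\gamma)\le\rho$ for every cycle. Call a pair $(x,y)$ *tight* if $g_w(x,y)=\rho$. By (3), there is at least one. Choose an optimal $w\in\mathbb R^m$ with the fewest tight pairs.

Suppose that $(x,y)$ is tight and no tight pair starts at $y$. In particular, $x\ne y$. Increase $w_y$ slightly. The only entries of $g_w$ that increase are those starting at $y$, and they stay below $\rho$, while $g_w(x,y)$ drops below $\rho$. The new vector is optimal and has fewer tight pairs, a contradiction.

Thus each tight pair ends where a tight pair starts. Following tight pairs until an outcome first repeats produces a simple cycle, possibly a loop, whose mean is $\rho$ by (4). Hence $\max_\gamma\mu(\gamma)=\rho$.

**The menu.** Now let $w$ be any optimal surrogate and $\gamma$ any maximizing cycle. Along $\gamma$, the values of $g_w$ are at most $\rho$ and average to $\rho$, so they all equal $\rho$. Every outcome of $M_\gamma$ is offered together with its successor on $\gamma$. By (2), its worst-case regret is therefore exactly $\rho$. This proves (b) and shows that $\mathfrak R(C)\ge\rho$.

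**The decoder.** If $x\in\mathrm{BR}_w(S,p)$, then $p_x-p_y\le w_x-w_y$ for every $y\in S$, so
$$g_p(x,y)\le g_w(x,y)\le\rho.$$
By (2), choosing $x$ has regret at most $\rho$ for every $v\in C$. Hence $\mathfrak R(C)=\rho$, and (c) holds. $\square$

### A.3 Proof of Proposition 4.1

*Proof.* We may assume that $r_a(u)<\infty$ for some $u$, since otherwise any $w$ works. Fix $\varepsilon\in(0,1]$. Starting from $p=0$, repeatedly offer $(\mathcal X,p)$ and add $\varepsilon$ to the price of the outcome that $a$ selects.

While some outcome $y$ has never been selected, its price is zero, so the selected outcome $x$ satisfies $p_x\le r_a(u)+u_x-u_y$. This can hold for only finitely many rounds. Thus every outcome is eventually selected. Let $p^\varepsilon$ be the price vector at the end of the first round by which this has happened.

Fix $v$ and $x$. When $x$ was last selected, its regret under $v$ was at most $r_a(v)$. Raising its own price added at most $\varepsilon$ to that regret, and later increases of other prices could not add to it. By (1),
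$$d_{\rm str}(v,p^\varepsilon)\le r_a(v)+\varepsilon\qquad\text{for every }v\in\mathbb R^m.$$
The case $v=u$ shows that the anchored vectors $p^\varepsilon-p^\varepsilon_0\mathbf 1$ are bounded. Since $d_{\rm str}$ is continuous and ignores additive constants, any limit point $w$ of these vectors as $\varepsilon\downarrow0$ has the required property. $\square$
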